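# Exact and approximate placement of multi-level checkpoints and verifications in linear workflows

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the placement of $k\ge1$ levels of disk checkpoints, memory checkpoints, and guaranteed and partial verifications on a chain of $n$ tasks. Fail-stop and silent errors follow Poisson processes, and costs do not depend on the position in the chain. For this problem, Benoit, Cavelan, Robert and Sun state bounds of $O(n^{k+5})$ time and $O(n^{k+4})$ space. We compute an optimal placement with $O(n^{k+3}+n^5\log n)$ arithmetic operations and $O(n^{\min(k,3)+2}+kn^2)$ space. Our algorithm also repairs their treatment of partial verifications, which can be suboptimal on three tasks. We then approximate the optimal overhead within a factor $1+\varepsilon$, in time polynomial in $n$, $k$, $1/\varepsilon$ and the logarithm of the numerical range of the instance. Finally, we prove that the exact problem is NP-hard when $k$ is part of the input.

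**Keywords:** Fault tolerance, Multi-level checkpointing, Partial verification, Dynamic programming, Submodularity, Approximation scheme, NP-hardness

## 1. Introduction

A long computation on a large platform faces two kinds of errors. A fail-stop error interrupts it at once and, depending on its severity, destroys some of the saved copies of its state. Checkpointing libraries therefore offer several levels of storage [5, 6]. A silent error corrupts the data and stays unnoticed until a verification reveals it. Guaranteed verifications always reveal it, while the cheaper partial verifications succeed only with some probability.

Benoit, Cavelan, Robert and Sun [1] combined these mechanisms in the MULTILEVEL-SILENT problem: given a chain of $n$ tasks and $k$ levels of fail-stop errors, choose an action after each task so as to minimize the expected makespan. Their main result [1, Theorem 5] is a dynamic program with $O(n^{k+5})$ time and $O(n^{k+4})$ space. We know of no better bound. They report using up to 15 GB of memory for twenty tasks and three levels.

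This paper makes three contributions in the same model.

**Exact solution.** We compute an optimal schedule in $O(n^{k+3}+n^5\log n)$ time and $O(n^{\min(k,3)+2}+kn^2)$ space (Theorem 1). Both bounds improve on [1] for every $k\ge1$, and the exponent of the space bound never exceeds five. We also show that the recurrence of [1] for partial verifications can miss the optimum, so this step requires a new argument.

**Many levels.** We compute a schedule whose overhead, the expected makespan minus the total work, is within a factor $1+\varepsilon$ of the optimum (Theorem 2). The time is $O(kn^4L/\varepsilon+n^5\log(nL/\varepsilon))$, where $L$ is the logarithm of a numerical range defined in Section 4. The number of levels no longer appears in the exponent.

**Hardness.** When $k$ is part of the input, the exact problem is NP-hard, even without silent errors (Theorem 3).

The algorithms rest on two facts. First, the earlier checkpoints affect the time between two consecutive checkpoints only through one real number. Second, the optimal partial verifications move monotonically with this number, outside a range where they have a simple explicit form.

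Section 2 sets up the model and the recurrences. Sections 3, 4 and 5 prove the three theorems. Section 6 discusses earlier work, and Section 7 lists open questions.

## 2. Expected makespan under fail-stop and silent errors

We recall the model in Section 2.1 and compute the time between two checkpoints in Section 2.2. Sections 2.3 and 2.4 give recurrences for checkpoints and guaranteed verifications. They follow the nested decomposition of [1], with one real parameter in place of the list of earlier checkpoints.

### 2.1. Model

There are $n\ge2$ tasks of weights $w_t>0$. *Position* $t$ is the end of task $t$, and $W_t=w_1+\dots+w_t$. Errors strike only during computation and follow independent Poisson processes. Fail-stop errors of level $h\in\{1,\dots,k\}$ have rate $\lambda_h>0$, and silent errors have rate $\lambda_s\ge0$. We write
$$\Lambda=\sum_{h=1}^k\lambda_h,\qquad \Lambda_\ell=\sum_{h=\ell+1}^k\lambda_h,\qquad \mu=\Lambda+\lambda_s .$$

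A *schedule* assigns one of the following actions to each position $1,\dots,n-1$:

- nothing;
- a partial verification, of cost $V>0$, which detects corrupted data with probability $r\in(0,1]$, independently each time;
- a guaranteed verification, of cost $V^*$;
- a checkpoint of level $\ell\in\{0,\dots,k\}$, that is, a guaranteed verification followed, if it passes, by copies at levels $0,\dots,\ell$, of total cost $C^{(0)}+\dots+C^{(\ell)}$.

Level $0$ is the memory level, and we put $g=1-r$. Positions $0$ and $n$ carry checkpoints of level $k$, the first of which is free.

After an error of level $h$, the execution resumes from the last checkpoint $c$ of level at least $h$, and the lower-level copies are restored. This costs $R_h(c)$, where $R_h(0)=0$ and $R_h(c)=R^{(h)}$ for $c>0$. A detected silent error is treated in the same way with $h=0$. Actions are repeated during re-execution. All costs are nonnegative.

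We denote the least expected makespan by $\mathrm{OPT}$. As in [1], running times count arithmetic operations, comparisons and exponentials at unit cost. The hardness result concerns rational inputs written in binary.

### 2.2. Computing the time between two checkpoints

Fix a schedule. For a checkpointed position $m$, let $T(m)$ be the expected time at which its checkpoint is first completed. Let $c_h(m)$ be the last position at or before $m$ with a checkpoint of level at least $h$. The *restart factor* at $m$ is
$$x_m=1+\sum_{h=1}^k\lambda_h\Big(R_h(c_h(m))+T(m)-T(c_h(m))\Big).\tag{1}$$
Put
$$F_t=e^{-\Lambda W_t},\qquad q_t=e^{-\lambda_sW_t},\qquad \omega_t=(F_{t-1}-F_t)/\Lambda .$$
Let $(r_t,V_t)$ be $(0,0)$, $(r,V)$ or $(1,V^*)$ when position $t$ has no verification, a partial one or a guaranteed one, respectively.

**Lemma 1.** *Let $m<j$ be consecutive checkpointed positions. Set $a_m=q_m$ and $a_t=(1-r_t)a_{t-1}+r_tq_t$. The expected time from the completion of checkpoint $m$ until the verification at $j$ is first passed is the value at $x=x_m$ of*
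$$e^{\mu W_j}\sum_{t=m+1}^{j}(y\omega_t+V_tF_t)\,a_{t-1}+\big(e^{\mu(W_j-W_m)}-1\big)R_0(m),\qquad y=x-\Lambda R_0(m).\tag{2}$$
*This function of $x$ is affine and increasing, and it is at least $W_j-W_m$ for $x\ge1$.*

*Proof.* An *attempt* starts at $m$ and ends at the first fail-stop error, at the first detection, or on passing the verification at $j$. It succeeds with probability $\pi=e^{-\mu(W_j-W_m)}$.

Without fail-stop errors, an attempt reaches $t$ uncorrupted with probability $q_t/q_m$. By induction, it passes position $t$ with probability $a_t/q_m$. With fail-stop errors, its expected computation and verification times are therefore
$$\tau=\frac1{F_mq_m}\sum_{t=m+1}^j\omega_ta_{t-1},\qquad \nu=\frac1{F_mq_m}\sum_{t=m+1}^jV_tF_ta_{t-1}.$$
Errors of level $h$ arrive at rate $\lambda_h$ while the attempt computes, so one of them ends it with probability $\lambda_h\tau$. A detection ends it with probability $1-\pi-\Lambda\tau$.

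By the Markov property, returning to $m$ after recovery at $c$ takes expected time $T(m)-T(c)$. The required time $D$ thus satisfies
$$D=x_m\tau+\nu+(1-\pi-\Lambda\tau)R_0(m)+(1-\pi)D .$$
Solving for $D$ gives (2). The last assertion follows from the same equation and $\tau\ge\pi(W_j-W_m)$. ∎

### 2.3. Placing checkpoints at level $\ell$

For $-1\le\ell\le k$ and $i<j$, an *$\ell$-plan* on $(i,j)$ assigns actions to positions $i+1,\dots,j-1$ and uses no checkpoint above level $\ell$. A $(-1)$-plan $\sigma$ has no checkpoint, and its cost $E_\sigma(x)$ is given by (2) with $m=i$.

For an $\ell$-plan $\sigma$ with $\ell\ge0$, let $u$ be its last checkpoint of level $\ell$, or $u=i$ if there is none. Then $\sigma$ splits into an $\ell$-plan $\sigma'$ on $(i,u)$ and an $(\ell-1)$-plan $\sigma''$ on $(u,j)$. With $E_{\sigma'}=0$ when $u=i$, define
$$E_\sigma(x)=E_{\sigma'}(x)+E_{\sigma''}\big(x+\Lambda_\ell E_{\sigma'}(x)+\rho_\ell(i,u)\big)+C^{(\ell)}.\tag{3}$$
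Here $\rho_\ell(i,u)=\sum_{h=1}^{\ell}\lambda_hR^{(h)}$ if $i=0<u$, and $\rho_\ell(i,u)=0$ otherwise. By induction, $E_\sigma$ is affine and increasing, and it is at least $W_j-W_i$ for $x\ge1$.

Let $E_\ell(i,j,x)$ be the least cost of an $\ell$-plan on $(i,j)$, and let $E_\ell(i,i,x)=0$.

**Lemma 2.** *The expected makespan of a schedule $\sigma$, viewed as a $k$-plan on $(0,n)$, is $E_\sigma(1)$. Moreover, for $\ell\ge0$,*
$$E_\ell(i,j,x)=C^{(\ell)}+\min_{i\le u<j}\Big\{E_\ell(i,u,x)+E_{\ell-1}\big(u,j,\;x+\Lambda_\ell E_\ell(i,u,x)+\rho_\ell(i,u)\big)\Big\}.\tag{4}$$

*Proof.* Suppose that a schedule has checkpoints of level at least $\max(\ell,0)$ at $i$ and $j$, and an $\ell$-plan $\sigma$ between them. We claim that $E_\sigma(x_i)$ equals $T(j)-T(i)$ minus the cost of the copies above level $\ell$ at $j$.

For $\ell=-1$ this is Lemma 1. Otherwise, between $i$ and $u$, the position $c_h$ stays fixed for $h>\ell$ and changes from $i$ to $u$ for $h\le\ell$. Hence (1) gives
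$$x_u=x_i+\Lambda_\ell\big(T(u)-T(i)\big)+\rho_\ell(i,u).$$
The claim follows from (3) by induction on $\ell$ and $j-i$. Since $x_0=1$, it proves the first assertion.

Equation (4) holds because $E_{\sigma''}$ is increasing, so a cheapest $\sigma'$ is always best in (3). ∎

### 2.4. Placing guaranteed verifications

A guaranteed verification at $u$ sets $a_u=q_u$. The sum in (2) therefore splits over the *blocks* $(u,v)$ delimited by consecutive guaranteed verifications. If $S\subseteq\{u+1,\dots,v-1\}$ is the set of partial verifications of a block, the block contributes $yA(S)+K(S)$, where
$$A(S)=\sum_{t=u+1}^v\omega_ta_{t-1},\qquad K(S)=V\sum_{t\in S}F_ta_{t-1}+V^*F_va_{v-1}.$$
These quantities do not depend on $m$. Put $P_{uv}(y)=\min_S\{yA(S)+K(S)\}$. With $y=x-\Lambda R_0(m)$ and $d(m)=0$, we obtain
$$\begin{aligned}
d(j)&=\min_{m\le u<j}\{d(u)+P_{uj}(y)\},\\
E_{-1}(m,j,x)&=e^{\mu W_j}d(j)+\big(e^{\mu(W_j-W_m)}-1\big)R_0(m).
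\end{aligned}\tag{5}$$

## 3. Exact algorithm

**Theorem 1.** *For every $k\ge1$, an optimal schedule for MULTILEVEL-SILENT can be computed in $O(n^{k+3}+n^5\log n)$ time and $O(n^{\min(k,3)+2}+kn^2)$ space.*

The proof has three steps. Section 3.1 describes the optimal partial verifications of a block. Section 3.2 uses this description to evaluate $P_{uv}$ at many arguments together. Section 3.3 orders the computation of (4) and (5) so that these arguments are available together.

### 3.1. Placing partial verifications

Equation (4) of [1] chooses the part of a block after a partial verification as though the data were correct at that point. The data may still be corrupted, and this can change the best choice.

*Example.* Take weights $(1,0,1)$, $\lambda_s=\ln2$, $r=1/2$, $V=1$, $V^*=15$ and $C^{(0)}=100$, with free recoveries and no fail-stop errors. Excluding the final copies, the expected makespans are as follows.

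| Actions at positions 1 and 2 | Expected makespan |
|---|---|
| none | $4(1+16)=68$ |
| one partial verification | $4(2+\frac34\cdot16)=56$ |
| two partial verifications | $4(2+\frac34+\frac58\cdot16)=51$ |
| any guaranteed verification or checkpoint | at least $85$ |

If the data are correct at position 1, a verification at position 2 is useless. The recurrence of [1] therefore never selects both, and it returns 56. The relevant comparisons are strict, so the example survives a small positive second weight and small fail-stop rates.

We first dispose of two easy cases. If $\lambda_s=0$, partial verifications only add cost. Suppose next that $V\ge rV^*$. With the other actions fixed, the sum in (2) is affine in $(r_t,V_t)$ and increasing in $V_t$. Since $(r,rV^*)$ is a convex combination of $(0,0)$ and $(1,V^*)$, each partial verification can be either removed or made guaranteed without loss.

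In both cases we may use $yA(\emptyset)+K(\emptyset)$ for $P_{uv}(y)$ in (5), and Lemma 6 below is immediate for this function. For the rest of Sections 3.1 and 3.2, we assume $\lambda_s>0$ and $V<rV^*$, and we fix a block $(u,v)$.

For $t\in S$ we have $a_{t-1}=q_t+(a_{t-1}-a_t)/r$. At the other interior positions, $a_t=a_{t-1}$. Summation by parts gives
$$\sum_{t=u+1}^{v-1}F_t(a_{t-1}-a_t)=F_uq_u-\Lambda A-F_va_{v-1}.$$
Consequently $yA+K=f_\eta$, where $\eta=y-\Lambda V/r$ and
$$f_\eta=\eta A+B,\qquad B(S)=V\sum_{t\in S}F_tq_t+\Big(V^*-\frac Vr\Big)F_va_{v-1}+\frac VrF_uq_u .\tag{6}$$

We represent sets by counting functions. Let $\mathcal N$ consist of the integer functions $N$ on $\{u,\dots,v-1\}$ with $N(t)-N(t-1)\in\{0,1\}$. Such a function represents the set of positions where it increases, so $N$ and $N+1$ represent the same set. The family $\mathcal N$ is closed under pointwise minimum $\wedge$ and maximum $\vee$. We call $N$ *normalized* if $N(u)=0$, and we always take minimizers to be normalized.

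With $0^0=1$, induction on $t$ gives
$$a_t=q_t+\sum_{p=u+1}^{t}(q_{p-1}-q_p)\,g^{\,N(t)-N(p-1)}.\tag{7}$$
A function $f$ is *submodular* if $f(N\wedge N')+f(N\vee N')\le f(N)+f(N')$ for all $N,N'$.

**Lemma 3.**

1. *Each $a_t$ is submodular on $\mathcal N$, and so is $f_\eta$ for $\eta\ge0$.*
2. *Adding a position to $S$ strictly decreases $A$.*
3. *If $N'\le N$ are distinct and normalized, and $N'(v-1)=N(v-1)$, then $B(N')<B(N)$.*

*Proof.* (1) Consider the difference between the values of a counting function at two fixed positions. The differences for $N\wedge N'$ and $N\vee N'$ lie between those for $N$ and $N'$, and have the same sum. Since $d\mapsto g^d$ is convex on the nonnegative integers, each term of (7) is submodular. The first sum in (6) is linear in $N$, and the $a_t$ have nonnegative coefficients in $f_\eta$.

(2) Adding $t$ lowers $a_t$ by $r(a_{t-1}-q_t)>0$ and raises no other $a_p$.

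(3) The two sets have the same size. The $p$-th element of the set of $N'$ is at least the $p$-th element of the set of $N$, strictly so for some $p$. As $F_tq_t$ strictly decreases with $t$, the first sum in (6) is strictly smaller for $N'$. By (7), $a_{v-1}$ is no larger for $N'$. ∎

**Lemma 4.**

1. *If $\eta\le0$, every minimizer of $f_\eta$ is a set of the form $\{p,\dots,v-1\}$, possibly empty.*
2. *If $0<\eta<\eta'$, $N$ minimizes $f_\eta$, and $N'$ minimizes $f_{\eta'}$, then $N\le N'$.*

*Proof.* (1) Let $S$ be a minimizer. Let $\beta_t$ be the coefficient of $a_t$ in $f_\eta$, written as in (6), after $a_{t+1},\dots,a_{v-1}$ have been expressed in terms of $a_t$. Deleting $t\in S$ changes $f_\eta$ by $r(a_{t-1}-q_t)\beta_t-VF_tq_t$. This change is nonnegative, so $\beta_t>0$.

Suppose that $t+1<v$ and $t+1\notin S$. Then $\beta_{t+1}=\beta_t-\eta\omega_{t+1}>0$. Move the verification from $t$ to $t+1$. This raises $a_t$, so the term $\eta\omega_{t+1}a_t$ does not increase. It lowers $a_{t+1}$, whose coefficient is $\beta_{t+1}$. It also strictly lowers the first sum in (6). This contradicts the optimality of $S$.

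(2) Let $M=N\wedge N'$. Submodularity and the optimality of $N'$ give $f_{\eta'}(M)\le f_{\eta'}(N)$. The optimality of $N$ gives $f_\eta(M)\ge f_\eta(N)$. Subtracting, we get $A(M)\le A(N)$.

Add the rightmost free positions to the set of $M$ until it has $N(v-1)$ elements, and call the resulting normalized function $\bar M$. Before the first added position, $\bar M=M\le N$. From that position on, all positions are occupied, so
$$\bar M(t)=N(v-1)-(v-1-t)\le N(t).$$
Thus $\bar M\le N$, and $A(\bar M)\le A(M)\le A(N)$ by Lemma 3(2).

If $\bar M\ne N$, Lemma 3(3) gives $f_\eta(\bar M)<f_\eta(N)$, which is impossible. Hence $\bar M=N$, and therefore $A(\bar M)=A(M)$. By Lemma 3(2), no position was added. So $M=N$, that is, $N\le N'$. ∎

### 3.2. Computing $P_{uv}(y)$

For normalized $N^-\le N^+$, the *window* $[N^-,N^+]$ consists of the members of $\mathcal N$ between them. Its *area* is $\Delta=\sum_t(N^+(t)-N^-(t))$, and its *height* is $\max_t(N^+(t)-N^-(t))$.

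**Lemma 5.** *For $\eta>0$, a minimizer of $f_\eta$ over a window of area $\Delta\ge1$ can be found in $O(n\Delta)$ time and $O(n^2)$ space.*

*Proof. Height one.* In this case $\Delta\le n$. Let $\mathcal F(p,h)$ be the family of counting functions on $\{u,\dots,p\}$ that respect the window bounds and satisfy $N(p)=h$. It is closed under $\wedge$ and $\vee$. For each $p$, it is nonempty for at most two values of $h$.

Associate with each member the point $(a_p,c_p)$, where
$$c_p=\sum_{t=u+1}^p\Big(\eta\omega_ta_{t-1}+VF_tq_t\big(N(t)-N(t-1)\big)\Big).$$
A *corner* is a point that is the only one minimizing $\phi_\beta=c_p+\beta a_p$ for some $\beta>0$. For every $\beta>0$, some corner minimizes $\phi_\beta$: take the minimizing point with the least $a_p$.

We claim that each family has at most $\Delta+1$ corners. The function $\phi_\beta$ is submodular, so it has a least minimizer $N_\beta$. Let $\beta<\beta'$ and $M=N_\beta\wedge N_{\beta'}$. Submodularity and the optimality of $N_\beta$ give $\phi_\beta(M)\le\phi_\beta(N_{\beta'})$. Since the value at $p$ is fixed, (7) gives $a_p(M)\le a_p(N_{\beta'})$. Hence $\phi_{\beta'}(M)\le\phi_{\beta'}(N_{\beta'})$, which forces $N_{\beta'}=M\le N_\beta$. The functions $N_\beta$ thus form a chain, and a chain in the window has at most $\Delta+1$ elements. This proves the claim.

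Extending a function from $p-1$ to $p$, without or with a verification, maps $(a,c)$ to
$$(a,\;c+\eta\omega_pa)\qquad\text{or}\qquad(ga+rq_p,\;c+\eta\omega_pa+VF_pq_p).$$
In either case, $\phi_\beta$ at the image equals $c+\tilde\beta a$ plus a constant, with $\tilde\beta>0$. The corners of a nonempty family $\mathcal F(p,h)$ are therefore the corners among the images of the corners of $\mathcal F(p-1,h)$ and $\mathcal F(p-1,h-1)$. Both maps preserve the order of first coordinates, so a merge and a convex hull scan find them in $O(\Delta)$ time.

At $p=v-1$, the function $f_\eta$ equals $\phi_\beta$ plus a constant, where $\beta=\eta\omega_v+(V^*-V/r)F_v>0$. We select the best corner and follow back-pointers.

*General height $H$.* Write $f=f_\eta$. We raise the upper bound of the window one step at a time. Put
$$U_j=N^-\vee(N^+-H+j),\qquad 0\le j\le H.$$
Then $U_0=N^-$, $U_H=N^+$ and $U_{j-1}\le U_j\le U_{j-1}+1$.

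Let $Y$ minimize $f$ over $[N^-,U_{j-1}]$, and let $X$ minimize it over $[N^-,U_j]$. As $f(X\wedge Y)\ge f(Y)$, submodularity shows that $X\vee Y$ is also a minimizer over $[N^-,U_j]$. We may therefore assume $X\ge Y$.

Apply submodularity to $X$ and $Y+1$. Since adding a constant does not change $f$,
$$f\big(X\wedge(Y+1)\big)+f\big((X-1)\vee Y\big)\le f(X)+f(Y).$$
The function $(X-1)\vee Y$ lies in $[N^-,U_{j-1}]$, so its cost is at least $f(Y)$. Hence $X\wedge(Y+1)$ is a minimizer over $[N^-,U_j]$.

At step $j$, it thus suffices to search the window $[Y,(Y+1)\wedge U_j]$, which has height at most one. Its area is at most
$$\Delta_j=|\{t:N^+(t)-N^-(t)>H-j\}|.$$
Each $\Delta_j$ is at least one, and $\sum_{j=1}^H\Delta_j=\Delta$. The total time is $O(n\Delta)$. ∎

**Lemma 6.** *Given a sorted list of $Q\ge1$ values of $y$, all the values $P_{uv}(y)$ can be computed in $O(Q+n^3\log(Q+1))$ time and $O(Q+n^2)$ space. For a single value, a minimizing set can be found in $O(n^3)$ time.*

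*Proof.* Remove duplicates. For the values with $\eta\le0$, Lemma 4(1) leaves at most $n$ candidate sets. We compute their lines $\eta A+B$ and the lower envelope of these lines in $O(n^2)$ time, and then scan the list.

For the values with $\eta>0$, we recurse on a sublist and a window containing all minimizers for that sublist. The initial window has $N^-=0$ and $N^+(t)=t-u$, so its area is at most $n^2$. We store $A$ and $B$ with the ends of each window.

If the area is zero, each value is answered in constant time. Otherwise, Lemma 5 gives a minimizer $N$ for the median value. By Lemma 4(2), we may continue with $[N^-,N]$ for the smaller values and with $[N,N^+]$ for the larger ones.

The areas of these two windows add up to the area of their parent. The calls to Lemma 5 at each of the $O(\log(Q+1))$ depths therefore cost $O(n^3)$ in total. ∎

### 3.3. Complexity

A *call* $(\ell,i,x)$ computes the row of values $E_\ell(i,j,x)$ for $i<j\le n$. By (4), a call of level $\ell\ge0$ has one child of level $\ell-1$ for each $u\in\{i,\dots,n-1\}$. The argument of this child is known once $E_\ell(i,u,x)$ is known. Calls of level $-1$ are *leaves*, and they use (5). We need the call $(k,0,1)$.

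*Calls of level $\ell\le3$.* Such a call has $Q=O(n^{\ell+1})$ descendants, and we advance all of them together. Whenever a call is created, we also create its child with the same starting position, and so on down to a leaf. Before round $j$, all descendants starting before $j$ exist, and their entries before $j$ are known. Round $j$ has four steps.

1. Sort the existing leaves by their value of $y$.
2. For each $u<j$, compute $P_{uj}(y)$ by Lemma 6 for all leaves starting at or before $u$, and update their minima in (5).
3. Compute entry $j$ of all existing calls, in increasing order of level.
4. If $j<n$, create the children that start at $j$.

Over all rounds, step 2 takes $O(n^2Q+n^5\log n)$ time, and the other steps take $O(n^2Q)$ time. The call therefore needs $O(n^{\ell+3}+n^5\log n)$ time and $O(n^{\ell+2})$ space. This gives the stated bounds for $k\le3$.

*Calls of level $\ell>3$.* Such a call runs its children one at a time, in increasing order of $u$. It folds the row of each child into its own running minima and then discards the child. The entry $E_\ell(i,u,x)$ is final by the time child $u$ starts.

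There are $O(n^{k-3})$ calls of level at least 3. Each call of level 3 costs $O(n^6)$, so the total time is $O(n^{k+3})$. At any moment, at most one call of each level $3,\dots,k$ is active.

*Recovering the schedule.* Each entry records the index attaining its minimum. With each entry of a call of level at least $\min(k,3)$, we also store the checkpoints and guaranteed verifications of its plan, and the value of $y$ for each block. This takes $O(n^2)$ space per active call. Extracting these lists, or passing them to a parent, takes $O(n^2)$ time per call. At the end, Lemma 6 supplies the partial verifications of the selected blocks in $O(n^4)$ total time. This completes the proof of Theorem 1. ∎

## 4. Approximation for an arbitrary number of levels

We now round the restart factor, so that different calls share their results. Let $E_{\rm all}$ be the expected makespan when every position has a checkpoint of level $k$. Let $\rho=\sum_{h=1}^k\lambda_hR^{(h)}$, and let $\xi$ be the smallest positive number among the products $\lambda_hw_t$ and $\lambda_hR^{(h)}$. Put
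$$L=\log_2\Big(2+\frac{\rho+\Lambda E_{\rm all}}{\xi}\Big).$$

**Theorem 2.** *For $0<\varepsilon\le1$, a schedule whose expected makespan $E$ satisfies*
$$E-W_n\le(1+\varepsilon)(\mathrm{OPT}-W_n)$$
*can be computed in $O\big(kn^4L/\varepsilon+n^5\log(nL/\varepsilon)\big)$ time.*

The proof of Lemma 1 gives
$$E_{\rm all}\le\sum_{t=1}^n e^{\mu w_t}\big((1+\rho)w_t+V^*+R^{(0)}\big)+n\sum_{h=0}^kC^{(h)}.$$
For a rational input of $b$ bits, it follows that $L=O(b+\mu\max_tw_t)$. The number of operations is thus polynomial in $b$ and $1/\varepsilon$ whenever $\mu\max_t w_t$, the expected number of errors over the duration of the longest task, is polynomially bounded.

### 4.1. Rounding the restart factor

Let $\delta=\varepsilon/(2n)$, so that $(1+\delta)^n\le1+\varepsilon\le2$. The *grid* consists of $1$ and the numbers $1+\xi(1+\delta)^p$ for integers $p\ge0$.

For $x$ in the grid, define $\hat E_\sigma(x)$ by recurrence (3), rounding the argument of $\sigma''$ up to the grid. For $(-1)$-plans, put $\hat E_\sigma=E_\sigma$. The function $\hat E_\sigma$ is nondecreasing, and $\hat E_\sigma\ge E_\sigma$. Every argument to be rounded is either $1$ or at least $1+\xi$. Rounding therefore multiplies its excess over $1$ by at most $1+\delta$.

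For a plan on $(i,j)$, define the overheads $o_\sigma=E_\sigma-(W_j-W_i)$ and $\hat o_\sigma=\hat E_\sigma-(W_j-W_i)$.

**Lemma 7.** *For every plan $\sigma$ on $(i,j)$ and every grid point $x$, we have $\hat o_\sigma(x)\le(1+\delta)^{j-i-1}o_\sigma(x)$.*

*Proof.* The function $o_\sigma$ is affine in $x-1$ with nonnegative coefficients. Hence
$$o_\sigma(1+\alpha t)\le\alpha\,o_\sigma(1+t)\qquad(\alpha\ge1,\ t\ge0).\tag{8}$$
We use induction along (3). The claim is clear for $(-1)$-plans. If $u=i$, no rounding occurs, and the claim follows from the one for $\sigma''$.

Otherwise, put $\alpha'=(1+\delta)^{u-i-1}$ and $\alpha''=(1+\delta)^{j-u-1}$. By induction, $\hat o_{\sigma'}(x)\le\alpha'o_{\sigma'}(x)$, and thus $\hat E_{\sigma'}(x)\le\alpha'E_{\sigma'}(x)$. Let $x''$ and $\hat x''$ be the arguments of $\sigma''$ in the exact and rounded recurrences. Then $\hat x''-1\le(1+\delta)\alpha'(x''-1)$. Induction and (8) give
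$$\hat o_{\sigma''}(\hat x'')\le\alpha''o_{\sigma''}(\hat x'')\le(1+\delta)\alpha'\alpha''\,o_{\sigma''}(x'').$$
Since $(1+\delta)\alpha'\alpha''=(1+\delta)^{j-i-1}$, adding the two overheads and $C^{(\ell)}$ proves the claim. ∎

### 4.2. Bounding the grid

Let $\sigma^*$ be an optimal schedule. Lemma 7 gives $\hat E_{\sigma^*}(1)\le2\,\mathrm{OPT}\le2E_{\rm all}$.

Each argument met in evaluating $\hat E_{\sigma^*}(1)$ arises from $1$ through fewer than $n$ steps with $u>i$, because each such step advances the starting position. A step adds $\Lambda_\ell\hat E_{\sigma'}+\rho_\ell(i,u)$ and then rounds. The costs $\hat E_{\sigma'}$ in these steps are disjoint parts of $\hat E_{\sigma^*}(1)$, and $\rho_\ell(i,u)$ is nonzero at most once. Every argument is therefore at most $1+4(\rho+\Lambda E_{\rm all})$.

Let $\Gamma$ be the set of grid points up to this bound, so that $|\Gamma|=O(nL/\varepsilon)$. Give cost $+\infty$ to every evaluation that leaves $\Gamma$. The resulting plan costs are still nondecreasing in $x$, so the rounded version of (4) minimizes them. The cost of $\sigma^*$ is unaffected. The schedule $\sigma$ that is returned thus satisfies
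$$o_\sigma(1)\le\hat o_\sigma(1)\le\hat o_{\sigma^*}(1)\le(1+\varepsilon)\,o_{\sigma^*}(1).$$

### 4.3. Complexity

Recurrence (5) needs $P_{uv}$ only at $x$ and $x-\Lambda R^{(0)}$ for $x\in\Gamma$. By Lemma 6, these values cost $O(n^2|\Gamma|+n^5\log(|\Gamma|+1))$ over all blocks.

Each of the $k+2$ tables has $O(n^2|\Gamma|)$ entries, and each entry is a minimum of at most $n$ terms. For fixed $\ell,i,u$, the arguments to be rounded are sorted by $x$, so one merge with $\Gamma$ rounds them all. The tables therefore take $O(kn^3|\Gamma|)$ time. The schedule is recovered through back-pointers and Lemma 6. This proves Theorem 2. ∎

## 5. Hardness for an arbitrary number of levels

**Theorem 3.** *When $k$ is part of the input, computing an optimal schedule is NP-hard. This holds even if $\lambda_s=V^*=C^{(0)}=0$, all recoveries are free, $\lambda_1>\dots>\lambda_k$, and $C^{(1)}<\dots<C^{(k)}$.*

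In particular, the theorem covers the fail-stop problem MULTILEVEL of [1].

We reduce from SUBSET SUM, which is NP-complete [16]: given positive integers $s_1,\dots,s_p$ and $s^*$, decide whether some subset of the $s_j$ sums to $s^*$. Error rates and checkpoint costs will be of order $\theta$, for a small $\theta>0$. The first-order term of the makespan leaves one binary choice per level, and the second-order term encodes the instance. Symbols defined in this section are local to it.

### 5.1. Construction

Put $s=\sum_js_j$, $G=16ps$, $H=8G$, $k=2p$ and $n=k+1$. Define
$$u_{2j}=H^j,\qquad v_{2j}=8s(2p-j)\qquad(0\le j\le p),$$
$$u_{2j-1}=u_{2j}+s_j,\qquad v_{2j-1}=v_{2j}+s_j\qquad(1\le j\le p).$$
The integers $v_i$ strictly decrease from $G$ to $G/2$. Let $Z_i=v_i/u_i$ for $i\le k$, and $Z_n=0$. The weights are $w_i=Z_{i-1}-Z_i$, so $Z_i$ is the work remaining after position $i$.

For odd $i$, we have $Z_i/Z_{i-1}<1/H$. For $i=2j$,
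$$1-\frac{Z_i}{Z_{i-1}}=\frac{s_j(H^j-v_{2j})}{v_{2j-1}H^j}\ge\frac1{2G}=\frac4H .$$
Thus $w_i\ge4Z_{i-1}/H>0$ for all $i$. Also, two consecutive ratios have sum below $1$ and product below $1/H$. With $\kappa_i=w_iZ_i$, these facts give
$$Z_{i-1}Z_{i+1}<\kappa_i,\qquad \kappa_i\ge w_iw_{i+1}>4\kappa_{i+1}\qquad(1\le i\le k).\tag{9}$$

We refer to level $k+1-i$ as *type* $i$. Its error rate is $\theta b_i$, where $b_i=u_i/w_i=v_i/\kappa_i$. Its checkpoint cost is $\theta v_i+\theta^2\gamma_i$, where $\gamma_i$ is chosen below. By (9), the $b_i$ strictly increase. If $\theta\max_i|\gamma_i|<1/2$, the costs are positive and strictly decrease with $i$. The levels are then ordered as the theorem requires.

Take $\lambda_s=V^*=C^{(0)}=0$, free recoveries, $V=1$ and $r=1/2$. Without loss, a schedule has no partial verification and has a checkpoint, possibly of level $0$, at every position. It is then described by nested sets $X_1\subseteq\dots\subseteq X_k\subseteq\{1,\dots,k\}$, where $X_i$ contains the positions with a copy of type $i$.

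Let $D_t=T(t)-T(t-1)$, and let $K_t$ be the cost of the copies at $t$. By Lemma 1,
$$D_t=\frac{e^{\Lambda w_t}-1}{\Lambda}\Big(1+\sum_{i<t}\Lambda_{it}D_i\Big)+K_t,\tag{10}$$
where $\Lambda_{it}$ is the total rate of the types that have no copy in $\{i,\dots,t-1\}$. We expand the expected makespan $E=\sum_tD_t$ in powers of $\theta$. Its constant term is $Z_0$.

### 5.2. Computing the first-order term

Let $\Phi(X)$ be half the sum of the squared weights of the pieces obtained by cutting the chain at $X$. By (10), the coefficient of $\theta$ in $E$ is
$$\sum_{i=1}^kb_i\Big(\Phi(X_i)+\kappa_i(|X_i|+1)\Big).\tag{11}$$
Splitting a piece lowers $\Phi$ by the product of the two new weights.

Consider the $i$-th summand by itself. A cut at $t<i$ saves at least $w_tw_{t+1}>\kappa_i$, so every minimizer contains all these cuts. Given them, a cut at $t>i$ saves at most $Z_{i-1}Z_{i+1}<\kappa_i$, so no minimizer contains one. A cut at $i$ then saves exactly $\kappa_i$.

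The minimizers are therefore $\{1,\dots,i\}$ and $\{1,\dots,i-1\}$, which we encode by $z_i=0$ and $z_i=1$, respectively. Every $z\in\{0,1\}^k$ gives nested sets. These $2^k$ *staircase schedules* are exactly the schedules minimizing (11). Call the minimum $E_1$.

### 5.3. Computing the second-order term

In a staircase schedule, $\Lambda_{it}=\theta(b_1+\dots+b_{i-1}+b_iz_i)$. Up to a constant independent of $z$, the coefficient of $\theta$ in $D_i$ is
$$w_i\sum_{i'<i}u_{i'}z_{i'}-v_iz_i\qquad(i\le k).$$
Substitute this into (10) and use $z_i^2=z_i$. The coefficient of $\theta^2$ in $D_t$ is an affine function of $z$ plus $w_t\sum_{i'<i<t}u_{i'}u_iz_{i'}z_i$. Since $u_i\sum_{t>i}w_t=v_i$, the coefficient of $\theta^2$ in $E$ is
$$\sum_{i'<i}u_{i'}v_iz_{i'}z_i+\sum_i(d_i-\gamma_i)z_i+\text{constant}.\tag{12}$$
The rationals $d_i$ do not depend on $\gamma$. They can be computed in polynomial time by expanding (10) to second order for $z=0$ and for the unit vectors. By choosing $\gamma$, we can therefore give (12) any rational linear part.

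For $1\le j\le p$, put $\alpha_j=z_{2j-1}$ and $e_j=z_{2j-1}+z_{2j}-1$. Define
$$\begin{aligned}
Q(z)={}&\frac12\Big(\sum_js_j\alpha_j-s^*\Big)^2+\frac12\sum_ju_{2j-1}v_{2j}e_j^2\\
&+\sum_{i<j}\big(u_{2i}v_{2j}e_ie_j+s_iv_{2j}\alpha_ie_j+u_{2i}s_je_i\alpha_j\big).
\end{aligned}$$
We have
$$u_{2j-1}z_{2j-1}+u_{2j}z_{2j}=u_{2j}(1+e_j)+s_j\alpha_j,$$
and the same identity holds for $v$. Moreover, $e_j^2-2z_{2j-1}z_{2j}$ is affine on $\{0,1\}^k$. Expanding shows that $Q$ differs from the first sum in (12) by an affine function. We choose $\gamma$ so that (12) equals $E_2+Q(z)$ for a constant $E_2$.

**Lemma 8.** *If all the $e_j$ vanish and $\sum_js_j\alpha_j=s^*$, then $Q(z)=0$. Otherwise $Q(z)\ge1/2$.*

*Proof.* This is clear when all the $e_j$ vanish. Otherwise, in the last sum defining $Q$, charge the first two terms to $j$ and the third to $i$. Nonzero terms are charged only to indices $j$ with $e_j\ne0$. The total absolute charge to such an index is at most
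$$v_{2j}(2H^{j-1}+s)+H^js\le H^jv_{2j}/4,$$
because $H\ge8(2+s)$ and $v_{2j}\ge8s$. Its own term in the second sum is at least $H^jv_{2j}/2$. Each such index thus contributes at least $1$. ∎

Hence $Q$ has a zero if and only if the SUBSET SUM instance has a solution.

### 5.4. Choosing $\theta$

For each schedule, $E$ is an entire function of $\theta$. Put
$$\theta_0=\min\Big\{1,\frac1{Z_0\sum_ib_i}\Big\},\qquad M_0=2Z_0+\sum_i(v_i+|\gamma_i|),\qquad M=\frac{2\cdot3^nM_0}{\theta_0^{3}}.$$
For complex $|\theta|\le\theta_0$, recurrence (10) gives $|D_t|\le M_0+2\sum_{i<t}|D_i|$, and so $|E|\le3^nM_0$. By Cauchy's estimates, for $0<\theta\le\theta_0/2$ and $d\in\{2,3\}$, the terms of degree at least $d$ contribute at most $M\theta^d$ in absolute value.

Let $Y$ be a common denominator of the $w_t$ and $b_i$. Every value of (11) is a multiple of $1/(2Y^3)$. Choose a rational $\theta\in(0,\theta_0/2]$ such that
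$$\theta\max_i|\gamma_i|<\frac12,\qquad M\theta<\frac14,\qquad \theta(M+|E_2|+1)<\frac1{2Y^3}.$$
All these numbers can be computed in polynomial time. Consider the threshold
$$Z_0+\theta E_1+\theta^2\big(E_2+\tfrac14\big).$$
By the third condition, every schedule that is not a staircase exceeds it. By the second condition and Lemma 8, a staircase schedule lies below it exactly when $Q(z)=0$.

The SUBSET SUM instance therefore has a solution if and only if any optimal schedule is a staircase with $Q(z)=0$. This property can be checked in polynomial time, which proves Theorem 3. ∎

## 6. Related work

### 6.1. Fail-stop errors

Young [7] and Daly [8] estimated the best checkpointing period for computations that can be interrupted anywhere. SCR [5] and FTI [6] implement several checkpoint levels. Benoit et al. [9] derived periodic multi-level patterns by first-order analysis. The hardness in Theorem 3 comes from the second-order term, which such an analysis omits.

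### 6.2. Silent errors

Bautista-Gomez et al. [10] studied periodic patterns with several types of partial detectors, and obtained an NP-completeness result and an approximation scheme. The difficulty there lies in choosing among detector types, whereas Theorem 3 needs no detector.

Partial verifications also resemble imperfect inspections in a production line. Eppen and Hurst [11] showed that the value functions of that problem are concave and piecewise linear. The lists of corners in Lemma 5 use the same principle, and the lattice argument bounds their size in our setting.

### 6.3. Linear workflows

Toueg and Babaoğlu [4] solved the single-level problem on a chain. Benoit, Cavelan, Robert and Sun added guaranteed verifications [3], then memory checkpoints and partial verifications [2], and finally an arbitrary number of levels [1]. The model and the nested decomposition used here are theirs.

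### 6.4. Optimization techniques

The general theory of monotone minimizers of submodular functions is due to Topkis [12]. Lemma 4(2) needs an additional filling step, because $A$ and $B$ need not be monotone in the counting function. Convex functions of differences, and the translation inequality in Lemma 5, belong to Murota's theory of L-convexity [13]. Sharing work among nested solutions is familiar from parametric minimum cuts [14].

Geometric rounding is a standard way to approximate dynamic programs [15]. The quadratic function (12) is a half-product, and Badics and Boros [17] proved that minimizing half-products is NP-hard. Our reduction is direct because the chain constrains the coefficients.

## 7. Conclusion

For Poisson errors and position-independent costs, we have lowered the time and space needed to place checkpoints and verifications optimally on a chain, for every number $k\ge1$ of disk levels. The algorithm also accounts for corruption that a partial verification leaves undetected when it chooses the later verifications. When $k$ is part of the input, exact optimization is NP-hard, while the overhead can be approximated in time polynomial in $n$, $k$, $L$ and $1/\varepsilon$. These are worst-case bounds, and we have not evaluated the algorithms experimentally.

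Theorem 3 does not exclude an exact algorithm with running time $f(k)\,n^{O(1)}$, and we leave its existence open. A second question is whether Lemma 4 has an analogue when the cost and recall of partial verifications vary along the chain.

## References

[1] A. Benoit, A. Cavelan, Y. Robert, H. Sun. Multi-level checkpointing and silent error detection for linear workflows. *J. Comput. Sci.* 28:398–415, 2018.

[2] A. Benoit, A. Cavelan, Y. Robert, H. Sun. Two-level checkpointing and verifications for linear task graphs. *PDSEC*, 2016.

[3] A. Benoit, A. Cavelan, Y. Robert, H. Sun. Assessing general-purpose algorithms to cope with fail-stop and silent errors. *ACM Trans. Parallel Comput.* 3(2), 2016.

[4] S. Toueg, Ö. Babaoğlu. On the optimum checkpoint selection problem. *SIAM J. Comput.* 13(3), 1984.

[5] A. Moody, G. Bronevetsky, K. Mohror, B. R. de Supinski. Design, modeling, and evaluation of a scalable multi-level checkpointing system. *SC*, 2010.

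[6] L. Bautista-Gomez et al. FTI: High performance fault tolerance interface for hybrid systems. *SC*, 2011.

[7] J. W. Young. A first order approximation to the optimum checkpoint interval. *Commun. ACM* 17(9), 1974.

[8] J. T. Daly. A higher order estimate of the optimum checkpoint interval for restart dumps. *Future Gener. Comput. Syst.* 22(3), 2006.

[9] A. Benoit, A. Cavelan, V. Le Fèvre, Y. Robert, H. Sun. Towards optimal multi-level checkpointing. *IEEE Trans. Comput.* 66(7), 2017.

[10] L. Bautista-Gomez, A. Benoit, A. Cavelan, S. K. Raina, Y. Robert, H. Sun. Coping with recall and precision of soft error detectors. *J. Parallel Distrib. Comput.* 98, 2016.

[11] G. D. Eppen, E. G. Hurst. Optimal location of inspection stations in a multistage production process. *Management Sci.* 20(8), 1974.

[12] D. M. Topkis. Minimizing a submodular function on a lattice. *Oper. Res.* 26(2), 1978.

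[13] K. Murota. *Discrete Convex Analysis.* SIAM, 2003.

[14] G. Gallo, M. D. Grigoriadis, R. E. Tarjan. A fast parametric maximum flow algorithm and applications. *SIAM J. Comput.* 18(1), 1989.

[15] G. J. Woeginger. When does a dynamic programming formulation guarantee the existence of a fully polynomial time approximation scheme (FPTAS)? *INFORMS J. Comput.* 12(1), 2000.

[16] M. R. Garey, D. S. Johnson. *Computers and Intractability.* Freeman, 1979.

[17] T. Badics, E. Boros. Minimization of half-products. *Math. Oper. Res.* 23(3):649–660, 1998.
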